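\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof of an inertial alternating direction method of multipliers for two-block separable convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Yang and Tang derived the convergence of an inertial alternating direction method of multipliers (ADMM) in Hilbert spaces from the theory of inertial Douglas--Rachford splitting. We give a short direct proof. One Lagrangian inequality shows that a sum of two squared norms decreases along the iteration. The same inequality then gives the limits of the objective values and identifies the weak cluster points. No convergence theorem for another algorithm is used, and the inertial parameters need not be monotone. The original statement is false as printed in two places, its qualification condition and its strong convergence clause. We correct both and show by examples that the corrections are needed.

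\medskip
\noindent\textbf{Keywords}: Alternating direction method of multipliers; Inertial method; Lyapunov function; Weak convergence.

\medskip
\noindent\textbf{AMS Subject Classification}: 65K05, 65K15, 90C25.

\section{Introduction}

This paper concerns the linearly constrained problem
\begin{equation}\label{P}
\begin{aligned}
\min_{u\in H_1,\,v\in H_2}\ & F(u)+G(v)\\
\textrm{s.t.}\ & Mu+Nv=b.
\end{aligned}
\end{equation}
Here $H$, $H_1$, $H_2$ are real Hilbert spaces, the functions $F$ and $G$ are proper, convex and lower semi-continuous, the operators $M:H_1\to H$ and $N:H_2\to H$ are linear and bounded, and $b\in H$.

A standard method for (\ref{P}) is the ADMM of Glowinski and Marroco \cite{GM} and Gabay and Mercier \cite{GaM}; see \cite{Boyd} for a survey. Eckstein and Bertsekas \cite{EB} added relaxation parameters $\lambda_k$. Inertial parameters $\alpha_k$, in the sense of Alvarez and Attouch \cite{AA}, were added by Chen et al.\ \cite{Chen} and by Bo\c{t} and Csetnek \cite{BC}. Yang and Tang \cite{YT} extended the latter method to (\ref{P}) and gave it a compact form, which is Algorithm \ref{alg} below.

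Their main result, \cite[Theorem 3.1]{YT}, is proved by identifying the algorithm with inertial Douglas--Rachford splitting for the dual problem and quoting Bo\c{t}, Csetnek and Hendrich \cite{BCH}. The theorem quoted rests on a convergence theorem for the inertial Krasnosel'ski\u{\i}--Mann iteration, a lemma of Alvarez and Attouch on second-order difference inequalities, the demiclosedness principle, and a closedness result for pairs of maximally monotone operators.

Parts of this chain have since been streamlined. The simplest treatments we know are those of Alves et al.\ \cite[Theorems 2.4 and 2.5]{AEGM} and Maul\'en, Fierro and Peypouquet \cite[Theorem 4]{MFP} for the inertial iteration, and that of Svaiter \cite{Sv} for weak convergence of the Douglas--Rachford iterates to a solution. For an inertial sequence $\{w^k\}$, the proofs in \cite{BCH,AEGM,MFP} all use, up to a shift of index, an energy
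\begin{equation}\label{old}
\|w^k-\bar z\|^2-\alpha_k\|w^{k-1}-\bar z\|^2+c_k\|w^k-w^{k-1}\|^2 .
\end{equation}
To show that it decreases, they assume that $\{\alpha_k\}$ is nondecreasing. A second argument bounds it from below. A third, which sums the positive parts in a second-order difference inequality, shows that $\|w^k-\bar z\|$ converges.

Our aim is a direct proof without these layers. We follow the point at which the iteration would come to rest if it were driven by its momentum alone. This point obeys a first-order recursion, and (\ref{old}) is replaced by a sum of two squared norms. Its decrease gives the vanishing of the residuals and the convergence of the distances together. The rest of the theorem is read off from the Lagrangian.

Several ingredients are borrowed. Shifting an iterate by a multiple of its momentum is a familiar device for accelerated gradient methods, and our shift is modelled on that of Ghadimi, Feyzmahdavian and Johansson \cite{GFJ}. The weights $t_k$ in (\ref{t}) are those of Attouch and Cabot \cite{AC18,AC20}. The threshold (\ref{par}) is known for nondecreasing $\{\alpha_k\}$; see \cite{AC20,AEGM,MFP}. Lagrangian estimates are classical for the ADMM without inertia \cite[Appendix A]{Boyd}, and uniqueness of the weak cluster point is shown by Opial's argument \cite{Op}. What we add is the energy in Lemma \ref{lem1} and the resulting short route to the whole theorem.

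The contributions are as follows. (i) We give a self-contained proof of \cite[Theorem 3.1]{YT}; a few more lines give \cite[Theorem 3.2]{YT}, whose proof is omitted there. (ii) We allow an arbitrary sequence $\{\alpha_k\}\subset[0,\alpha]$. Decreasing sequences are treated in \cite{MRV}, but we know of no earlier result for arbitrary sequences under (\ref{par}) alone. (iii) We correct two errors in the statement: the qualification condition has a wrong sign and omits $b$, and strong convergence of the multipliers needs a surjectivity assumption.

Section 2 fixes notation and proves the energy estimate. Section 3 contains the convergence theorems. Section 4 gives the counterexamples to the uncorrected statement, and Section 5 concludes.

\section{Preliminaries}

We use standard convex analysis as in \cite{BCbook}. Weak and strong convergence are written $\rightharpoonup$ and $\to$. The class of proper, convex, lower semi-continuous functions on $H$ is $\Gamma_0(H)$. Each $f\in\Gamma_0(H)$ is weakly lower semi-continuous, and its subdifferential $\partial f$ is monotone. Its conjugate is $f^*$, and $\iota_C$ is the indicator function of a set $C$. If $f$ is uniformly convex, there is an increasing function $\phi\ge0$, vanishing only at $0$, such that
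\begin{equation}\label{uc}
\tfrac14\phi(\|x-y\|)\le\tfrac12f(x)+\tfrac12f(y)-f\bigl(\tfrac{x+y}{2}\bigr)\qquad\forall x,y\in\dom f.
\end{equation}

For a convex set $C$, let $\sqri C$ be the set of $x\in C$ for which $\bigcup_{\tau>0}\tau(C-x)$ is a closed subspace. The Attouch--Brezis theorem \cite[Theorem 15.23]{BCbook} states that if $K$ is a Hilbert space, $f\in\Gamma_0(K)$, $g\in\Gamma_0(H)$, $T:K\to H$ is linear and bounded, and $0\in\sqri(\dom g-T(\dom f))$, then
\begin{equation}\label{AB}
\inf_{x\in K}\{f(x)+g(Tx)\}=\max_{y\in H}\{-f^*(-T^*y)-g^*(y)\}.
\end{equation}
As in \cite{YT}, this serves only to produce a saddle point.

The following lemma is all that we need to know about inertia.

\begin{lemma}\label{lem1}
Let $0\le\alpha_k\le\alpha<1$ and $\bar\lambda>0$. Suppose that $\bar z,z^k,p^k,g^k\in H$ satisfy, for all large $k$,
\begin{equation}\label{rec}
p^{k+1}=\alpha_{k+1}(p^k+g^k),\qquad z^{k+1}=z^k+g^k+p^{k+1},
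\end{equation}
\begin{equation}\label{angle}
\ip{z^k-\bar z}{g^k}\le-\|g^k\|^2/\bar\lambda .
\end{equation}
If
\begin{equation}\label{par}
\bar\lambda<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2},
\end{equation}
then $g^k\to0$ and $\lim_k\|z^k-\bar z\|$ exists.
\end{lemma}

\begin{proof}
After a translation, $\bar z=0$. Put
\begin{equation}\label{t}
t=\frac1{1-\alpha},\qquad t_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad s^k=z^k+(t_k-1)p^k .
\end{equation}
Then $1\le t_k\le t$, and so $\alpha_{k+1}t_{k+1}=t_k-1\le\alpha t_k$. By (\ref{rec}),
\[
s^{k+1}=z^k+g^k+t_{k+1}p^{k+1}=z^k+g^k+(t_k-1)(p^k+g^k)=s^k+t_kg^k .
\]
Expanding the square, and using first (\ref{angle}) and then Young's inequality, we get
\begin{align}
\|s^{k+1}\|^2-\|s^k\|^2
&\le t_k\bigl[\,2(t_k-1)\ip{p^k}{g^k}+(t_k-2/\bar\lambda)\|g^k\|^2\,\bigr]\label{s1}\\
&\le t_k\bigl[\,\|p^k\|^2+\bigl((t-1)^2+t-2/\bar\lambda\bigr)\|g^k\|^2\,\bigr].\label{s2}
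\end{align}
Since $\alpha=(1-\alpha)(t-1)$, convexity of $\|\cdot\|^2$ gives
\begin{equation}\label{p1}
\begin{aligned}
t_{k+1}\|p^{k+1}\|^2&=\alpha_{k+1}(t_k-1)\|p^k+g^k\|^2\le t_k\|\alpha p^k+\alpha g^k\|^2\\
&\le t_k\bigl[\,\alpha\|p^k\|^2+(1-\alpha)(t-1)^2\|g^k\|^2\,\bigr].
\end{aligned}
\end{equation}
Add $t$ times (\ref{p1}) to (\ref{s2}), and note that $1+\alpha t=t$. The energy
\[
E_k=\|s^k\|^2+t\,t_k\|p^k\|^2
\]
then satisfies
\[
E_{k+1}\le E_k-\varepsilon t_k\|g^k\|^2,\qquad
\varepsilon=\frac2{\bar\lambda}-t-2(t-1)^2=\frac2{\bar\lambda}-\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}>0 .
\]
Hence $E_k$ converges, $g^k\to0$, and $\{p^k\}$ is bounded. By (\ref{rec}), $\limsup\|p^k\|\le\alpha\limsup\|p^k\|$, so $p^k\to0$. Therefore $\|s^k\|$ converges and $z^k-s^k\to0$.
\end{proof}

The next variant is needed only for Theorem \ref{thm2}.

\begin{lemma}\label{lem2}
Lemma \ref{lem1} remains true if (\ref{par}) is replaced by the two conditions $\bar\lambda<2$ and $\sum_k\alpha_{k+1}\|p^k+g^k\|^2<+\infty$.
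\end{lemma}

\begin{proof}
Insert $2\ip{p^k}{g^k}\le\|p^k+g^k\|^2-\|g^k\|^2$ in (\ref{s1}) and use $t_k-1\le t\alpha_{k+1}$ to obtain
\[
\|s^{k+1}\|^2+(2/\bar\lambda-1)\|g^k\|^2\le\|s^k\|^2+t^2\alpha_{k+1}\|p^k+g^k\|^2 .
\]
The last term is summable, so $\|s^k\|$ converges and $g^k\to0$. Also $\|p^{k+1}\|^2\le\alpha_{k+1}\|p^k+g^k\|^2\to0$, so $z^k-s^k\to0$.
\end{proof}

\section{Convergence of the inertial ADMM for the two-block separable problem}

Define the Lagrangian
\[
L(u,v,y)=F(u)+G(v)+\ip{y}{Mu+Nv-b}
\]
and the concave function
\begin{equation}\label{d}
d(x,y)=-F^*(-M^*x)-G^*(-N^*y)-\ip yb=\inf_{u,v}\{L(u,v,y)+\ip{x-y}{Mu}\}.
\end{equation}
The dual problem of (\ref{P}) is
\begin{equation}\label{D}
\max_{y\in H}\ d(y,y).
\end{equation}
We write $v(P)$ and $v(D)$ for the optimal values of (\ref{P}) and (\ref{D}). A triple $(\bar u,\bar v,\bar y)$ is a saddle point of $L$ exactly when
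\begin{equation}\label{saddle}
M\bar u+N\bar v=b\quad\text{and}\quad F(\bar u)+G(\bar v)\le L(u,v,\bar y)\quad\forall (u,v)\in H_1\times H_2.
\end{equation}
Equivalently, $(\bar u,\bar v)$ solves (\ref{P}), $\bar y$ solves (\ref{D}), and $v(P)=v(D)$ is finite. Taking $u=\bar u$ in (\ref{saddle}) shows that $-N^*\bar y\in\partial G(\bar v)$.

The method of \cite{YT} is the following.

\begin{algorithm}[H]
\caption{The inertial ADMM of Yang and Tang}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y^1\in H$, $v^1\in H_2$, $p^1=0$, and parameters $\gamma$, $\alpha_k$, $\lambda_k$. For $k=1,2,\dots$:
\STATE $u^{k+1}=\arg\min_u\{F(u)+\ip{y^k}{Mu}+\frac\gamma2\|Mu+Nv^k-b\|^2\}$,\\ $r^k=Mu^{k+1}+Nv^k-b$;
\STATE $v^{k+1}=\arg\min_v\{G(v)+\ip{y^k+\alpha_{k+1}p^k}{Nv}+\frac\gamma2\|N(v-v^k)+(1+\alpha_{k+1})\lambda_kr^k\|^2\}$;
\STATE $y^{k+1}=y^k+\alpha_{k+1}p^k+\gamma[N(v^{k+1}-v^k)+(1+\alpha_{k+1})\lambda_kr^k]$;
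\STATE $p^{k+1}=\alpha_{k+1}(p^k+\gamma\lambda_kr^k)$.
\end{algorithmic}
\end{algorithm}

As in \cite{YT}, we assume that $\gamma>0$ and that, for some $\theta_1,\theta_2>0$,
\begin{equation}\label{below}
\|Mu\|\ge\theta_1\|u\|,\qquad\|Nv\|\ge\theta_2\|v\|\qquad\forall(u,v)\in H_1\times H_2 .
\end{equation}
Both subproblems are then strongly convex and have unique solutions. We state the theorem under hypotheses that are convenient for the proof. Corollary \ref{cor} shows that those of \cite{YT}, with the qualification condition corrected, imply them.

\begin{theorem}\label{thm1}
Suppose that $L$ has a saddle point and that (\ref{below}) holds. Let $0\le\alpha_k\le\alpha<1$ and $0<\lambda\le\lambda_k\le\bar\lambda$, where $\bar\lambda$ satisfies (\ref{par}). Then $v(P)=v(D)$, and there is a saddle point $(u^*,v^*,y^*)$ of $L$ such that the iterates of Algorithm \ref{alg} have the following properties.
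\begin{enumerate}
\item[\rm(i)] $(u^k,v^k)\rightharpoonup(u^*,v^*)$.
\item[\rm(ii)] $Mu^{k+1}+Nv^k\to b$.
\item[\rm(iii)] $y^k\rightharpoonup y^*$.
\item[\rm(iv)] If $F^*$ is uniformly convex, then $M^*y^k\to M^*\bar y$ for every solution $\bar y$ of (\ref{D}). If moreover $M$ is surjective, then $y^*$ is the only solution of (\ref{D}) and $y^k\to y^*$. The same holds with $(G^*,N)$ in place of $(F^*,M)$.
\item[\rm(v)] The sequence $x^k=y^k+\gamma r^k$ converges weakly to $y^*$, and
\[
\lim_{k}\bigl(F(u^{k+1})+G(v^k)\bigr)=v(P)=\lim_k\bigl(-F^*(-M^*x^k)-G^*(-N^*y^k)-\ip{y^k}{b}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge2$ and put
\[
z^k=y^k-\gamma(Nv^k-b),\qquad g^k=\gamma\lambda_kr^k,\qquad P_k=F(u^{k+1})+G(v^k).
\]
Steps 3 and 4 of the algorithm are exactly (\ref{rec}). The optimality conditions of steps 1 and 2, the latter combined with step 3, are
\begin{equation}\label{opt}
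-M^*x^k\in\partial F(u^{k+1}),\qquad-N^*y^k\in\partial G(v^k).
\end{equation}
They say that for $(x,y)=(x^k,y^k)$ the infimum in (\ref{d}) is attained at $(u^{k+1},v^k)$. Since $y^k+\gamma Mu^{k+1}=z^k+\gamma r^k$, this means that
\begin{equation}\label{key}
d(x^k,y^k)=P_k+\ip{z^k+\gamma r^k}{r^k}\le L(u,v,y^k)+\gamma\ip{Mu}{r^k}\qquad\forall(u,v).
\end{equation}

\emph{Residuals and values.}
Take any saddle point $(\bar u,\bar v,\bar y)$, and let $\bar z=\bar y-\gamma(N\bar v-b)=\bar y+\gamma M\bar u$. We have
\[
L(\bar u,\bar v,y^k)=v(P)\le L(u^{k+1},v^k,\bar y)=P_k+\ip{\bar y}{r^k}.
\]
So (\ref{key}) at $(\bar u,\bar v)$ gives
\begin{equation}\label{squeeze}
\ip{z^k-\bar z}{r^k}+\gamma\|r^k\|^2\le v(P)-P_k-\ip{\bar y}{r^k}\le0 .
\end{equation}
Multiplying by $\gamma\lambda_k$ and using $\lambda_k\le\bar\lambda$ yields (\ref{angle}). By Lemma \ref{lem1}, $\|z^k-\bar z\|$ converges and $g^k\to0$. As $\lambda_k\ge\lambda$, we get $r^k\to0$, which is (ii). Since $\{z^k\}$ is bounded, (\ref{squeeze}) now gives $P_k\to v(P)$, and the equality in (\ref{key}) gives $d(x^k,y^k)\to v(P)$. These are the two limits in (v).

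\emph{Weak convergence.}
If $-N^*y\in\partial G(v)$ and $-N^*y'\in\partial G(v')$, then $\ip{y-y'}{N(v-v')}\le0$ by monotonicity. Hence, as in \cite[Lemma 1.2]{Sv},
\begin{equation}\label{minty}
\|y-y'\|^2+\gamma^2\|N(v-v')\|^2\le\|(y-\gamma Nv)-(y'-\gamma Nv')\|^2 .
\end{equation}
For the pairs $(v^k,y^k)$ and $(\bar v,\bar y)$, the right side is $\|z^k-\bar z\|^2$. Together with (ii) and (\ref{below}), this shows that $\{(u^{k+1},v^k,y^k)\}$ is bounded.

Let $(u',v',y')$ be the weak limit of a subsequence. Then $Mu'+Nv'=b$ by (ii). Weak lower semi-continuity and passage to the limit in (\ref{key}) give
\[
F(u')+G(v')\le v(P)\le L(u,v,y')\qquad\forall(u,v),
\]
so $(u',v',y')$ is a saddle point. Along this subsequence $z^k\rightharpoonup z':=y'-\gamma(Nv'-b)$.

Let $(u'',v'',y'')$ be a second such limit, with corresponding point $z''$. Both $\|z^k-z'\|^2$ and $\|z^k-z''\|^2$ converge, so $\ip{z^k}{z'-z''}$ converges. Evaluating its limit along the two subsequences gives $\|z'-z''\|^2=0$. Then $y'=y''$ and $Nv'=Nv''$ by (\ref{minty}), and $Mu'=Mu''$ by feasibility. By (\ref{below}) the two limits coincide. Thus the whole sequence converges weakly to a saddle point $(u^*,v^*,y^*)$. This proves (i), (iii) and, since $r^k\to0$, the rest of (v).

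\emph{Strong convergence.}
Let $F^*$ be uniformly convex and let $\bar y$ solve (\ref{D}), so that $d(\bar y,\bar y)=v(P)$. Apply (\ref{uc}) to $F^*$ and ordinary convexity to $G^*$, and then test the infimum in (\ref{d}) with $(u^*,v^*)$:
\begin{align*}
\tfrac14\phi(\|M^*(x^k-\bar y)\|)
&\le d\Bigl(\frac{x^k+\bar y}2,\frac{y^k+\bar y}2\Bigr)-\tfrac12d(x^k,y^k)-\tfrac12d(\bar y,\bar y)\\
&\le\tfrac\gamma2\ip{r^k}{Mu^*}+\tfrac12\bigl(v(P)-d(x^k,y^k)\bigr)\to0 .
\end{align*}
Hence $M^*x^k\to M^*\bar y$, and so $M^*y^k\to M^*\bar y$. If $M$ is surjective, then $M$ and $M^*$ are isomorphisms by (\ref{below}). In that case $y^k\to\bar y$, and $\bar y=y^*$ by (iii). If instead $G^*$ is uniformly convex, the same estimate holds with $N^*(y^k-\bar y)$ on the left, and we conclude in the same way.
\end{proof}

\begin{corollary}[{\cite[Theorem 3.1]{YT}, corrected}]\label{cor}
Suppose that (\ref{P}) has a solution, that (\ref{below}) holds, and that
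\begin{equation}\label{CQ}
b\in\sqri\bigl(M(\dom F)+N(\dom G)\bigr).
\end{equation}
Let $0\le\alpha_k\le\alpha<1$, and let $\lambda,\sigma,\delta>0$ satisfy
\begin{equation}\label{YTpar}
\lambda\le\lambda_k\le2\,\frac{\delta-\alpha c}{\delta(1+c)},\qquad\text{where }c=\alpha(1+\alpha)+\alpha\delta+\sigma .
\end{equation}
Then all conclusions of Theorem \ref{thm1} hold.
\end{corollary}

\begin{proof}
Apply (\ref{AB}) with $f(u,v)=F(u)+G(v)$, $T(u,v)=Mu+Nv$ and $g=\iota_{\{b\}}$. It shows that (\ref{D}) has a solution and that $v(P)=v(D)$, so $L$ has a saddle point. Let $\bar\lambda$ be the upper bound in (\ref{YTpar}). Since $1-\alpha+2\alpha^2+\sigma=(1-\alpha)^2+c-\alpha\delta$, expansion gives
\[
(1-\alpha)^2\delta(1+c)-(1-\alpha+2\alpha^2+\sigma)(\delta-\alpha c)=\alpha(c-\delta)^2+\alpha(1-\alpha)^2c\ge0 .
\]
Thus $\bar\lambda(1-\alpha+2\alpha^2+\sigma)\le2(1-\alpha)^2$, which implies (\ref{par}).
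\end{proof}

The second theorem of \cite{YT}, with the same two corrections, follows in the same way.

\begin{theorem}\label{thm2}
Theorem \ref{thm1} remains true if (\ref{par}) is replaced by the two conditions $\bar\lambda<2$ and $\sum_k\alpha_{k+1}\|p^k+\gamma\lambda_kr^k\|^2<+\infty$.
\end{theorem}

\begin{proof}
Condition (\ref{par}) was used only to invoke Lemma \ref{lem1}. Invoke Lemma \ref{lem2} instead.
\end{proof}

\begin{remark}
In \cite{YT} it is also assumed that $\{\alpha_k\}$ is nondecreasing and that $\delta(1-\alpha^2)>\alpha^2(1+\alpha)+\alpha\sigma$. The first assumption is not needed, and the second only says that the bound in (\ref{YTpar}) is positive. For $\lambda_k\equiv1$, Theorem \ref{thm1} allows every sequence $\alpha_k\ge0$ with $\sup_k\alpha_k<1/3$, the constant of \cite{AA}. The $\alpha_k$ may be chosen adaptively, since the weights $t_k$ occur only in the analysis.
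\end{remark}

\section{Counterexamples to the uncorrected statement}

Apart from having weaker assumptions on the parameters, Corollary \ref{cor} differs from the printed \cite[Theorem 3.1]{YT} in two respects. We show that the printed version fails in both.

\subsection{The qualification condition}

In place of (\ref{CQ}), the condition printed in \cite{YT} is
\begin{equation}\label{wrong}
0\in\sqri\bigl(M(\dom F)-N(\dom G)\bigr).
\end{equation}
Its role there is to guarantee strong duality with dual attainment, but it does not do so. Let all spaces be $\R$, let $M=N=I$ and $b=0$, and take
\[
F(u)=\begin{cases}-\sqrt u,&u\ge0,\\+\infty,&u<0,\end{cases}\qquad G=\iota_{[0,+\infty)} .
\]
Then $\dom F-\dom G=\R$, so (\ref{wrong}) holds, and $(0,0)$ is the unique solution of (\ref{P}). A saddle point would require $-\bar y\in\partial F(0)=\emptyset$, so there is none.

The hypothesis of Theorem \ref{thm1}, that a saddle point exists, cannot be weakened, because it is part of the conclusion.

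\subsection{Strong convergence of the multipliers}

The printed clause (iv) asserts that if $F^*$ or $G^*$ is uniformly convex, then (\ref{D}) has a unique solution and $\{y^k\}$ converges strongly to it. Without surjectivity, both assertions fail.

Let $K$ be a Hilbert space and let $h\in\Gamma_0(K)$ have bounded domain. Set $H_1=\R$, $H_2=K$, $H=\R\times K$, and
\[
Mu=(u,0),\qquad Nv=(0,-v),\qquad b=0,\qquad F(u)=\tfrac12u^2,\qquad G=h^* .
\]
Both $F$ and $G$ are finite everywhere, so (\ref{CQ}) and (\ref{wrong}) hold. Also (\ref{below}) holds, $(0,0)$ solves (\ref{P}), and $F^*=F$ is strongly convex. At $y=(\xi,\eta)$ the dual objective equals $-\frac12\xi^2-h(\eta)$. For $K=\R$ and $h=\iota_{[-1,1]}$, the dual solutions form the segment $\{0\}\times[-1,1]$, so uniqueness fails.

Now take $\gamma=1$, $\alpha_k\equiv0$ and $\lambda_k\equiv1$, as the hypotheses of \cite{YT} permit with $\alpha=0$ and $\sigma=\delta=1$. Writing $y^k=(\xi^k,\eta^k)$, steps 2 and 3 and Moreau's identity give
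\[
v^{k+1}=\prox_{h^*}(\eta^k),\qquad\eta^{k+1}=\eta^k-v^{k+1}=\prox_h(\eta^k).
\]
By a result of G\"uler \cite{Gu} (see also \cite{BMR}), there are $h_0\in\Gamma_0(\ell^2)$ and $\eta^1\in\ell^2$ such that the iterates $\eta^{k+1}=\prox_{h_0}(\eta^k)$ converge weakly but not in norm. Let $C$ be a closed ball containing these iterates, and take $K=\ell^2$ and $h=h_0+\iota_C$. The iterates are unchanged, so $\{y^k\}$ does not converge strongly.

\begin{remark}
Surjectivity is implicit in the argument of \cite{YT}. That argument needs uniform monotonicity of $\partial(F^*\circ(-M^*))$, or of the corresponding operator for $G^*$ and $N$. This operator is invariant under translation by $\ker M^*$, so it can be uniformly monotone only if $\ker M^*=\{0\}$. Since $M$ has closed range, this means that $M$ is surjective. In the setting $N=-I$ of \cite{BC}, the assumption on $N$ holds automatically.
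\end{remark}

\section{Conclusions}

We proved the convergence theorem for the inertial ADMM of Yang and Tang directly from its update rules, after two necessary corrections to its statement. The proof consists of the Lagrangian inequality (\ref{key}), the decrease of the energy $\|s^k\|^2+t\,t_k\|p^k\|^2$, and a standard cluster point argument. It uses no resolvents, fixed point theory or second-order difference inequalities, and it shows that the inertial parameters need only satisfy a uniform bound.

\end{document}
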